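# ON THE RESOLUTION LIMIT OF MEDIAN SMOOTHERS AND OTHER CONTRAST INVARIANT ESTIMATORS

Claude

*Autonomous unpublished manuscript*

A $d$-dimensional image of smoothness $\beta>1$ is observed with noise on a grid of spacing $1/n$ and is estimated between the grid points as well as on them. We consider all estimators which, like the median smoother, commute with increasing changes of grey scale. When the unknown error distribution function has smoothness $s\ge1$, their minimax mean square error is shown to be of order $n^{-2\beta d/(2\beta+d)}+n^{-2s}$. The second term can be avoided by linear smoothers, and also by jittering the grid. If $s<\beta$, it dominates beyond dimension $2\beta s/(\beta-s)$. For $\beta=2$ and $s=1$ this dimension is 4. Above it we find the exact attainable accuracy under symmetric noise, and a weighted median which achieves it.

*Key words and phrases.* Median smoother, contrast invariance, minimax rate, aliasing, ranks.

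## 1. Introduction.

Suppose that a function $T$ on $[-1,1]^d$ is observed through

$$Y_j=T(x_j)+\varepsilon_j,\qquad x_j=j/n,\quad j\in\{-n,\dots,n\}^d, \tag{1.1}$$

with independent errors. For twice differentiable $T$ and symmetric errors, Koch (1996) bounded the mean square error (MSE) of the median of a window of $(2k+1)^d$ pixels by a multiple of

$$(k/n)^4+n^{-2}+k^{-d}. \tag{1.2}$$

The best $k$ gives the rate $n^{-4d/(4+d)}$ of Stone (1980) when $d\le4$, but only $n^{-2}$ when $d>4$. Koch obtained the same bound for the local mean.

For the mean, the term $n^{-2}$ is a rounding error, and linear interpolation between pixels removes it. Medians can be interpolated too, but the result loses a characteristic property of the median: it no longer commutes with increasing transformations of the data. This property, *contrast invariance*, is an axiom of morphological image analysis [Alvarez, Guichard, Lions and Morel (1993)]. It is shared by weighted and iterated medians, stack filters [Wendt, Coyle and Gallagher (1986)] and permutation filters [Barner and Arce (1994)].

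We ask whether contrast invariance itself forces a grid term, and with it a critical dimension. It does, and the size of the term is determined by the noise. If the error distribution function has smoothness $s$, every contrast invariant estimator incurs a term $n^{-2s}$ in its maximal MSE, even on a linear image. Conversely, we construct a contrast invariant estimator which attains Stone's rate apart from this term, for every smoothness of the image and of the noise. When the error density is only assumed to be bounded, and bounded below near zero, both of Koch's rates are minimax in the invariant class. A Lipschitz density allows the change at $d=4$ to be removed, but a change reappears in higher dimensions for smoother images.

Earlier rates for local medians are given by Truong (1989) and, for images with edges, by Arias-Castro and Donoho (2009). The median-based estimators of Chaudhuri (1991) and Brown, Cai and Zhou (2008) exploit higher smoothness, but they are not contrast invariant. Inverting a smoothed conditional distribution function, as in Hall, Wolff and Yao (1999), preserves invariance, but it relies on the smoothness of that function in $x$, which rough noise limits. To our knowledge the minimax rate of the invariant class has not been determined before.

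Two of our ideas have precedents. The lower bound uses a periodic ambiguity of a kind known in the identification of duration models [Ridder (1990)] and of camera responses [Grossberg and Nayar (2003)]. The upper bound recovers the grey scale from the ranks up to an affine map. This is the subject of the literature on transformation models with continuous covariates; see Horowitz (1996), Ye and Duan (1997), Chen (2002) and Chiappori, Komunjer and Kristensen (2015). We need a quantitative version which holds on a lattice and uniformly over images that may be flat or have critical points.

Section 2 defines the model and the estimators. Section 3 states the results, the main ones being Theorems 5 and 6. Examples and limitations are discussed in Section 4, and Section 5 contains the proofs.

## 2. Image models and contrast invariant smoothers.

*The true image $T$.* For $\gamma\ge1$, let $\underline\gamma$ be the largest integer strictly less than $\gamma$. Let $[g]_\gamma$ be the largest Hölder constant, with exponent $\gamma-\underline\gamma$, of the partial derivatives of $g$ of order $\underline\gamma$. Fix $\beta>1$ and $L>0$.

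**A1.** On $[-1,1]^d$ we have $\sum_i|\partial_iT|\le L$ and $[T]_\beta\le L$.

To avoid boundary effects we estimate $T(x)$ for $x\in D=[-1/2,1/2]^d$.

*The random noise $\varepsilon$.* Fix $s\ge1$, $0<a<b$, $0<r\le1/(4b)$ and $M\ge\max(b,1/a)$.

**A2.** The $\varepsilon_j$ are independent with common distribution function $F$, where $F(0)=1/2$ and $\mathbb E|\varepsilon_j|\le M$.

**A3.** $F$ has a density $f$, with $f\le b$ on $\mathbb R$ and $f\ge a$ on $[-r,r]$.

**A4.** On $[-r,r]$ we have $[F]_s\le M$.

Write $\mathscr F_s$ for the class of such $F$, and $\mathscr F_s^{\rm sym}$ for its symmetric members. For $s=1$, A4 follows from A3. For $s=2$ it says that $f$ is Lipschitz near zero. Put

$$\kappa=\frac{b-a}{b+a}.$$

*Contrast invariant estimators.* A *contrast change* is an increasing bijection $\phi$ of $\mathbb R$, applied to data coordinatewise. The class $\mathscr C$ consists of all estimators such that

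$$\widehat T\{x;\phi(y)\}=\phi\{\widehat T(x;y)\} \tag{2.1}$$

for every $x$, every data vector $y$ and every contrast change $\phi$. They may use the whole image and all the constants above, and they need not be monotone in the data.

*Weighted median smoothers.* Let $k$ be the window size and $h=k/n$ the bandwidth. For $\xi\in\frac12\mathbb Z^d$ put $W(\xi)=\{j\in\mathbb Z^d:\|j-\xi\|_\infty\le k\}$. A distribution of centres $\xi$ near $nx$ defines nonrandom weights and an estimator in $\mathscr C$ by

$$\alpha_j=\mathbb E_\xi\frac{1\{j\in W(\xi)\}}{|W(\xi)|},\qquad \widehat T_k(x)=\min\Big\{t:\sum_j\alpha_j1(Y_j\le t)\ge\tfrac12\Big\}. \tag{2.2}$$

We use three choices. In the last two, $\omega_1,\dots,\omega_d$ are independent Bernoulli variables.

- *Plain weights.* Here $\xi$ is an integer point nearest to $nx$. This is the smoother studied by Koch.
- *Area weights.* Here $\xi^{(i)}=\lfloor nx^{(i)}\rfloor+\omega_i$, with $\mathbb E\xi=nx$. These are integrated uniform kernel weights, as in Härdle and Gasser (1984).
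- *Balanced weights.* Here $\xi^{(i)}=(\lfloor2nx^{(i)}\rfloor+\omega_i)/2$. If $\theta_i$ is the fractional part of $2nx^{(i)}$, then $\lambda_i=\mathbb E\omega_i$ is the unique solution in $[0,1]$ of $e_+(\lambda_i)+e_-(\lambda_i)=2\theta_i$, where

$$e_+(\lambda)=\frac{b\lambda}{b\lambda+a(1-\lambda)},\qquad e_-(\lambda)=\frac{a\lambda}{a\lambda+b(1-\lambda)}. \tag{2.3}$$

The numbers (2.3) are expectiles of a Bernoulli variable [Newey and Powell (1987)].

*The rank smoother $\widehat T_k^R$.* For smoother images or asymmetric noise, we look for a grey scale in which the data near $x$ resemble a polynomial plus identically distributed errors.

Put $U=[-1,1]^d$, $u_j=(x_j-x)/h$, $W=\{j:u_j\in U\}$ and $K=|W|$. Let $\mathscr P$ be the polynomials on $\mathbb R^d$ of degree at most $m=\underline\beta$, with $\|Q\|=\sup_U|Q|$, and put

$$\mathscr P_0=\{Q\in\mathscr P:Q(0)=0,\ \|Q\|\le h^{1/2}\}.$$

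Let $\mathscr A$ consist of the Boolean combinations of at most $m_1$ sets $\{u:p(u)>0\}$, where the $p$ are polynomials of degree at most $m_1$. The integer $m_1\ge m$ depends only on $m$ and $d$ and is specified in the proof of Proposition 3.

Fix a bounded, compactly supported function $\ell$ such that $\sum_{j\in\mathbb Z^d}\ell(v-j)p(j)=p(v)$ for all polynomials $p$ of degree at most $\underline s$. Tensor product Lagrange interpolation at the nodes $\lfloor v\rfloor+\{0,\dots,\underline s\}^d$ provides one. For a data vector $z$, $Q\in\mathscr P_0$ and $G\in\mathscr F_1$, define $\Delta(z;Q,G)=\Delta_1+\Delta_2$, where

$$\Delta_1=\sup_{A\in\mathscr A,\ |t|\le r/2}\Big|\int_{A\cap U}\Big[\sum_j\ell\{k(u-u_j)\}1(z_j\le t)-G\{t-Q(u)\}\Big]du\Big|, \tag{2.4}$$

$$\Delta_2=\sup_{A\in\mathscr A,\ S\in\mathscr P}\frac1K\Big|\sum_{u_j\in A\cap U}\big[1\{z_j\le S(u_j)\}-G\{S(u_j)-Q(u_j)\}\big]\Big|. \tag{2.5}$$

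Choose $(\hat z,\widehat Q,\widehat G)$ to minimize $\Delta$ to within $1/K$, subject to $\hat z=\phi(Y)$ for some contrast change $\phi$. This constraint depends only on the ordering of the data, including ties, and we fix one choice for each of the finitely many orderings.

Let $q=\#\{j\in W:\hat z_j\le0\}$. If $K/4\le q\le3K/4$, then $\widehat T_k^R(x)$ is the $q$th smallest of the $Y_j$, $j\in W$. Otherwise it is the $\lceil K/2\rceil$th smallest. The estimator is an order statistic selected by the ranks, so it belongs to $\mathscr C$.

## 3. Results.

Throughout, $k=k(n)$ satisfies $k\to\infty$ and $k/n\to0$, and bounds are asserted for all sufficiently large $n$. The positive constants $c$ and $C$ depend only on the fixed quantities of Section 2. Upper bounds are uniform in $x\in D$, in $T$ satisfying A1 and in $F$ belonging to the stated class.

We start with the obstruction. It involves only the ramp $T_0(x)=Lx^{(1)}$.

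**PROPOSITION 1.** (i) *There are $F_1,F_2\in\mathscr F_s^{\rm sym}$, depending on $n$ and supported in $[-M,M]$, such that for all $\widehat T\in\mathscr C$ and $x\in D$,*

$$\max_{i=1,2}\mathbb P_{T_0,F_i}\big\{|\widehat T(x)-T_0(x)|\ge cn^{-s}|\sin(2\pi nx^{(1)})|\big\}\ge\tfrac12 .$$

(ii) *If $s=1$ and $nx^{(1)}\in\mathbb Z+\frac14$, the same assertion holds with threshold $\kappa L/(4n)$.*

The next result bounds the error of the weighted medians.

**PROPOSITION 2.** *Let $\beta\le2$ and $F\in\mathscr F_s^{\rm sym}$. Then*

$$\mathbb E\big(|\widehat T_k(x)-T(x)|-B_n\big)_+^2\le C\{(k/n)^{2\beta}+k^{-d}\},$$

*where $B_n=L/(2n)$ for plain weights, $B_n=Cn^{-\min(s,2)}$ for area weights and $B_n=\kappa L/(4n)$ for balanced weights.*

The rank smoother rests on a deterministic fact: two grey scales which both fit the data must nearly agree on the level of the image at $x$.

**PROPOSITION 3.** *There is $\delta_0>0$ with the following property. Let $\phi$ be a contrast change, $P,Q\in\mathscr P_0$, $F,G\in\mathscr F_1$ and $0<\delta\le\delta_0$. If some data vector $y$ satisfies*

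$$\Delta(y;P,F)\le\delta,\qquad\Delta\{\phi(y);Q,G\}\le\delta,$$

*then $|\phi(0)|+|\phi^{-1}(0)|\le C\delta$.*

This gives an analogue of (1.2) for all $\beta$ and $s$, without symmetry.

**PROPOSITION 4.** *If $F\in\mathscr F_s$, then*

$${\rm MSE}\{\widehat T_k^R(x)\}\le C\{(k/n)^{2\beta}+n^{-2s}+k^{-d}\}.$$

Let $N=(2n+1)^d$ be the sample size, and put

$$k^\star=\lceil n^{2\beta/(2\beta+d)}\rceil,\qquad d^\star=\begin{cases}2\beta s/(\beta-s),&s<\beta,\\ \infty,&s\ge\beta.\end{cases}$$

**THEOREM 5.** *For all $d\ge1$, $\beta>1$ and $s\ge1$,*

$$\inf_{\widehat T\in\mathscr C}\ \sup_{T,\ F\in\mathscr F_s,\ x\in D}{\rm MSE}\{\widehat T(x)\}\asymp n^{-2\beta d/(2\beta+d)}+n^{-2s}, \tag{3.1}$$

*and $\widehat T^R_{k^\star}$ attains this rate. In terms of $N$:*

(i) *If $d\le d^\star$, the rate is $N^{-2\beta/(2\beta+d)}$.*

(ii) *If $d\ge d^\star$, the rate is $N^{-2s/d}$.*

*The rate over $\mathscr F_s^{\rm sym}$ is the same. Over that class it is also attained by the median with area weights if $\beta\le2$, and by the plain median if in addition $s=1$.*

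For $\beta\le2$ and $s=1$, the accuracy above the critical dimension can be found exactly.

**THEOREM 6.** *Let $\beta\le2$, $s=1$ and $d>2\beta/(\beta-1)$, and put*

$$B_n^\star=\frac{L}{4n}\,\frac{b-a}{b+a}.$$

*Take suprema over $T$ satisfying* A1, *$F\in\mathscr F_1^{\rm sym}$ and $x\in D$. Every $\widehat T\in\mathscr C$ satisfies*

$$\sup\mathbb P\{|\widehat T(x)-T(x)|\ge B_n^\star\}\ge\tfrac12 .$$

*For every $\eta>0$, the median with balanced weights satisfies*

$$\sup\mathbb P\{|\widehat T_{k^\star}(x)-T(x)|\ge(1+\eta)B_n^\star\}\to0 .$$

Thus $B_n^\star$ is asymptotically the least half-width of a fixed-width confidence interval centred at a contrast invariant estimator, at any level strictly between $1/2$ and 1.

The unfavourable laws in Proposition 1 vary with $n$, but almost the same loss occurs under a single law.

**COROLLARY 7.** *Let $\widehat T_n$ be any sequence of contrast invariant estimators, let $x\in D$ have $x^{(1)}=1/4$, and let $0<\eta_n\to0$. There is a fixed $F\in\mathscr F_s^{\rm sym}$ with continuous density such that, for infinitely many $n$,*

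$$\mathbb P_{T_0,F}\{|\widehat T_n(x)-T_0(x)|\ge\eta_nn^{-s}\}>\tfrac13 . \tag{3.2}$$

Jittering is a familiar remedy for aliasing [Cook (1986)], and it works here.

**COROLLARY 8.** *Replace the interior sampling points by $(j+V_j)/n$, where the $V_j$ are observed, uniform on $[-1/2,1/2]^d$, and independent of each other and of the errors. Then, for all $d$ and $\beta>1$, some contrast invariant estimator has ${\rm MSE}=O\{n^{-2\beta d/(2\beta+d)}\}$ uniformly over $\mathscr F_1$.*

Finally we compare with the mean. Area weights satisfy $\sum\alpha_jx_j=x$ and $\sum\alpha_j^2\le k^{-d}$. So for $\beta\le2$ and centred errors of bounded variance, $\sum\alpha_jY_j$ has MSE at most $C\{(k/n)^{2\beta}+k^{-d}\}$. Local polynomial least squares gives the same bound for larger $\beta$. The laws in Proposition 1 are symmetric and bounded. Hence, when $d>d^\star$, linear smoothing has a strictly better rate than every contrast invariant method, even over such noise.

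## 4. Discussion and examples.

EXAMPLE 1 (Critical dimensions). For $\beta=2$ we have $d^\star=4$ when $s=1$, and $d^\star=12$ when the density is Hölder of order $1/2$. With a Lipschitz density there is no critical dimension for $\beta=2$, but $d^\star=8$ for $\beta=4$. If $s=1$ and $\beta>3$, three-dimensional images are already above the critical dimension.

EXAMPLE 2 (Planar images with little noise). Let $d=\beta=2$, and let the errors be $\sigma\varepsilon_j$ with $F\in\mathscr F_1^{\rm sym}$ supported in $[-M,M]$. If $n\sigma\to\infty$, the proof of Proposition 1(ii) applies to $Y/\sigma$ with period $L/(n\sigma)$. The limit $\kappa L/(4n)$ therefore persists. The mean with area weights has root mean square error $O\{(k/n)^2+\sigma/k\}$, which is $O\{(\sigma/n)^{2/3}\}$ for the best $k$. It is of smaller order than the invariant limit whenever $n^{-1}\ll\sigma\ll n^{-1/2}$.

*Dependence on the position of $x$.* The lower bound concerns points between pixels. Since $\sin^2(2\pi nx^{(1)})$ has average $1/2$ over $D$, Proposition 1 also bounds the maximal integrated MSE below by $cn^{-2s}$. At grid points, the proof of Proposition 2 gives $B_n=0$, so there is no grid term when $\beta\le2$ and the noise is symmetric. We have not determined the rate at the grid points alone in the remaining cases.

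*Dependence on the noise assumptions.* Koch allows the density $f(\cdot\,;x)$ to vary with $x$ and assumes a Lipschitz condition at zero. Consider a uniform version of these conditions: the errors are symmetric with bounded first moments, $a\le f(0;x)\le b$, and $|f(z;x')-f(0;x)|\le C(|z|+\|x'-x\|)$. For $\beta=2$ and area weights, the function $H$ in (5.3) is then $f(0;x)t+O(t^2+h^2)$. The last part of the proof of Proposition 2 gives ${\rm MSE}=O(h^4+k^{-d})$. Under these conditions the change at $d=4$ is due to the weights. Over $\mathscr F_1^{\rm sym}$, no contrast invariant method removes it.

*Unknown sensor response.* Suppose that only $\phi(Y)$ is recorded, with $\phi$ unknown, and that the loss is $[\phi^{-1}\{\widehat T(x)\}-T(x)]^2$. Then (3.1) is the minimax rate over *all* estimators. The upper bound follows from (2.1). For the lower bound, the pairs $(\phi,F)=({\rm id},F_0)$ and $(\psi,F_0\circ\psi)$ of Section 5 give identically distributed records, and (5.2) applies with $X=\psi^{-1}\{\widehat T(x)\}$.

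*Computation.* The weighted medians are as easy to compute as any other weighted median. The rank smoother serves to establish the rate. We claim neither an efficient algorithm for it nor adaptation to unknown $\beta$.

## 5. Proofs.

Let $\mathscr E$ be the set of symmetric, infinitely differentiable distribution functions whose laws are supported in $(-M,M)$ and which satisfy $\max f<b$, $\min_{[-r,r]}f>a$ and $[F]_s<M$ on $[-r,r]$. Then $\mathscr E\subset\mathscr F_s^{\rm sym}$.

Put $c_0=2ab/(a+b)$. Let $f_0$ be the convolution of the uniform density on $[-1/(2c_0),1/(2c_0)]$ with an even, infinitely differentiable density supported in $[-r,r]$. Since $1/(2c_0)>2r$ and $1/(2c_0)+r<1/a$, the density $f_0$ equals its maximum $c_0$ on a neighbourhood of $[-r,r]$, and its distribution function $F_0$ belongs to $\mathscr E$.

For functions on $\mathbb R$ write $\|g\|_{(s)}=\sup|g|+\sup|g'|+[g]_s$.

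**LEMMA 9.** *Let $p=L/n\le1$ and $\psi(z)=z+\gamma p^s\sin(2\pi z/p)$. For each $F\in\mathscr E$ there are $C_F$ and $\gamma_F>0$, independent of $n$, such that $0<\gamma\le\gamma_F$ implies*

$$\tfrac12\le\psi'\le2,\qquad\|F\circ\psi-F\|_{(s)}\le C_F\gamma,\qquad F\circ\psi\in\mathscr E .$$

PROOF. The first assertion holds for $\gamma\le1/(4\pi)$. With $\chi(z)=\psi(z)-z$,

$$g(z):=F\{\psi(z)\}-F(z)=\chi(z)\int_0^1f\{z+\theta\chi(z)\}\,d\theta .$$

For $i\le\underline s+1$, the $i$th derivatives of the two factors are bounded by $C\gamma p^{s-i}$ and $C_Fp^{-i}$. Leibniz's rule gives $|g^{(i)}|\le C_F\gamma p^{s-i}$. Consequently

$$|g^{(\underline s)}(z)-g^{(\underline s)}(z')|\le C_F\gamma p^{s-\underline s}\min(1,|z-z'|/p)\le C_F\gamma|z-z'|^{s-\underline s},$$

and the second assertion follows. Since $\psi$ is odd and increasing, $F\circ\psi$ is a symmetric distribution function. The support moves by at most $\gamma$, and the strict inequalities defining $\mathscr E$ persist for small $\gamma$. □

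PROOF OF PROPOSITION 1. All the values $T_0(x_j)$ are multiples of $p=L/n$. If a contrast change satisfies $\phi(z+p)=\phi(z)+p$, then

$$\phi\{T_0(x_j)+\varepsilon_j\}=T_0(x_j)+\phi(\varepsilon_j)\quad\text{for all }j. \tag{5.1}$$

By (2.1), replacing each $\varepsilon_j$ with $\phi(\varepsilon_j)$ therefore replaces the estimate $X=\widehat T(x)$ with $\phi(X)$. The target $t=T_0(x)$ is unchanged.

For (i), take $\psi$ from Lemma 9 with $\gamma=\gamma_{F_0}$, and let $F_1=F_0\circ\psi$ and $F_2=F_0$. If $\varepsilon_j$ has law $F_1$, then $\psi(\varepsilon_j)$ has law $F_2$. For every value of $X$,

$$\gamma p^s|\sin(2\pi nx^{(1)})|=|\psi(t)-t|\le2|X-t|+|\psi(X)-t|. \tag{5.2}$$

So one of the two errors is always at least a third of the left side. One of these two events has probability at least $1/2$.

For (ii), let $\chi$ be the odd, $p$-periodic triangular wave with slopes $\pm1$ and $\chi(p/4)=p/4$. Put $\phi_\pm(z)=z\pm\kappa\chi(z)$. If $\varepsilon_j$ has law $F_0$, the laws of $\phi_\pm(\varepsilon_j)$ are symmetric and, for small $p$, supported in $[-M,M]$. They satisfy A3 because $c_0/(1+\kappa)=a$ and $c_0/(1-\kappa)=b$. Take them as $F_1$ and $F_2$, and let $X$ be the estimate under $F_0$. Since $\chi(t)=p/4$,

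$$\max_\pm|\phi_\pm(X)-t|=|X-t|+\kappa|\chi(X)|\ge|X-t|+\kappa(p/4-|X-t|)\ge\kappa p/4 .$$

The conclusion follows as in (i). □

An invariant estimator cannot be truncated at fixed levels, so the upper bounds need a moment estimate.

**LEMMA 10.** *Suppose that, of the observations with $u_j\in2U$, at least $k^d/4$ are always $\le\widehat T(x)$ and at least $k^d/4$ are always $\ge\widehat T(x)$. Then $\mathbb E\{\widehat T(x)-T(x)\}^4\le C$. This applies to all the smoothers of Section 2.*

PROOF. There are at most $(5k)^d$ such observations, and $|T(x_j)-T(x)|\le1$ for each. If $|\widehat T(x)-T(x)|>t+1$, then at least $\nu=\lceil k^d/4\rceil$ of them have $|\varepsilon_j|>t$. By A2 this has probability at most $2^{(5k)^d}(M/t)^\nu\le(C/t)^\nu$, and $\nu\ge5$ for large $n$. The hypothesis holds for (2.2) because $\alpha_j\le k^{-d}$, and for the rank smoother because $K\ge k^d$. □

PROOF OF PROPOSITION 2. By translation we may take $T(x)=0$. Put $g=\nabla T(x)$, $\zeta=\langle g,\xi/n-x\rangle$ and

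$$F_\xi(z)=|W(\xi)|^{-1}\sum_{j\in W(\xi)}F\{z-\langle g,j-\xi\rangle/n\}-\tfrac12 .$$

The window $W(\xi)$ is preserved by $j\mapsto2\xi-j$, so $F_\xi$ is odd. Its slope lies between $a$ and $b$ on $[-r/2,r/2]$. Taylor's theorem and A3 give, uniformly in $t$,

$$H(t):=\sum_j\alpha_jF\{t-T(x_j)\}-\tfrac12=H_0(t)+O(h^\beta),\qquad H_0(t)=\mathbb E_\xi F_\xi(t-\zeta). \tag{5.3}$$

Since $|\zeta|\le L/n$, the slope of $H_0$ is at least $a$ on $[-r/4,r/4]$. We claim that

$$H_0(-B_n)\le0\le H_0(B_n). \tag{5.4}$$

For plain weights this follows from $|\zeta|\le L/(2n)$.

For area weights, $F_\xi$ does not depend on $\xi$, and $\mathbb E_\xi\zeta=0$. If $s=1$, then $|H_0(0)|\le bL/n$. If $s>1$, then $F_\xi(z)=F_\xi'(0)z+O(|z|^{\min(s,2)})$. In both cases $|H_0(0)|\le Cn^{-\min(s,2)}$, and (5.4) follows.

For balanced weights, first observe that

$$e_+(\lambda)-e_-(\lambda)=\frac{(b^2-a^2)\lambda(1-\lambda)}{ab+(b-a)^2\lambda(1-\lambda)}\le\kappa,$$

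with equality at $\lambda=1/2$. Hence $\theta_i+\kappa/2\ge e_+(\lambda_i)$ and $\theta_i-\kappa/2\le e_-(\lambda_i)$. The function $\rho(z)=\min(az,bz)$ is increasing, positively homogeneous and superadditive. By (2.3),

$$\mathbb E\rho\{e_+(\lambda_i)-\omega_i\}=\mathbb E\rho\{\omega_i-e_-(\lambda_i)\}=0,$$

so $\mathbb E\rho\{\kappa/2\pm(\omega_i-\theta_i)\}\ge0$ for both signs. Now $F_\xi\ge\rho$ on $[-r/2,r/2]$, $\zeta=\sum_ig_i(\omega_i-\theta_i)/(2n)$ and $\sum_i|g_i|\le L$. Therefore

$$H_0(B_n)\ge\sum_i\frac{|g_i|}{2n}\,\mathbb E\rho\{\kappa/2-\operatorname{sgn}(g_i)(\omega_i-\theta_i)\}\ge0 .$$

The same argument applies to $-H_0(-B_n)=\mathbb E_\xi F_\xi(B_n+\zeta)$. This proves (5.4).

With $B'=B_n+Ch^\beta$, (5.3) and (5.4) give $\pm H(\pm t)\ge a(t-B')$ for $B'\le t\le r/4$. As $\sum\alpha_j^2\le k^{-d}$, Hoeffding's inequality for the sum in (2.2) yields

$$\mathbb P\{|\widehat T_k(x)|>t\}\le2\exp\{-2a^2k^d(t-B')^2\}$$

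in this range. Integration gives the required bound on the event $|\widehat T_k(x)|\le r/4$. Its complement contributes at most $C\exp(-ck^d)$, by Lemma 10 and the Cauchy–Schwarz inequality. □

PROOF OF PROPOSITION 3. The statement is symmetric in the two fits, so assume that $R=\|P\|\ge\|Q\|$. Recall that $R\le h^{1/2}\to0$. We shall use repeatedly the identity $1(y_j\le t)=1\{\phi(y_j)\le\phi(t)\}$.

*Step 1: a rough bound.* Taking $A=\mathbb R^d$ and constant $S$ in (2.5), we obtain

$$|F(t)-G\{\phi(t)\}|\le2bR+2\delta\quad\text{for all }t.$$

If $|t|\le ar/(2b)$ and $R+\delta$ is small, then $|G\{\phi(t)\}-1/2|<ar$, and so $|\phi(t)|<r$. By A3, with $C_1=2(b+1)/a$,

$$\frac ab\,t-C_1(R+\delta)\le\pm\phi(\pm t)\le\frac ba\,t+C_1(R+\delta),\qquad0\le t\le\frac{ar}{2b}. \tag{5.5}$$

This proves the proposition when $R\le\delta$.

From now on let $R>\delta$. Put $\Gamma=(1+2C_1)b/a$ and $I=[-\Gamma R,\Gamma R]$. By (5.5),

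$$[-R,R]\subset\phi(I)\subset[-CR,CR]. \tag{5.6}$$

In particular $|t|,|\phi(t)|\le r/2$ for $t\in I$. Applying (2.4) to both fits gives

$$\Big|\int_{A\cap U}\big[F(t-P)-G\{\phi(t)-Q\}\big]du\Big|\le2\delta,\qquad t\in I,\ A\in\mathscr A. \tag{5.7}$$

*Step 2: the increments of $\phi$ are nearly independent of their starting point.* Since $P(0)=0$, some partial derivative $\partial_iP$ has modulus at least $R/d$ somewhere in $U$. By equivalence of norms on $\mathscr P$, the first and second derivatives of $P$ are bounded by $CR$ on $U$. Thus there are a unit vector $\mathbf e$ parallel to the $i$th axis and a closed axis-parallel cube $V\subset U$, of side $2w$ with $w=w(m,d)>0$, such that

$$R/(2d)\le\partial_{\mathbf e}P\le CR\quad\text{on }V .$$

Put $V_0=\{u\in V:u+w\mathbf e\in V\}$, and fix $0\le\tau\le\tau_0=wR/(2d)$. For $u\in V_0$ there is a unique point $\Theta(u)$ on the segment $[u,u+w\mathbf e]$ with

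$$P\{\Theta(u)\}=P(u)+\tau .$$

Let $d\mu=R^{-1}\partial_{\mathbf e}P\,du$ on $V$. Replacing the $i$th coordinate by $P/R$ turns $\mu$ into Lebesgue measure and $\Theta$ into a translation. So $\Theta$ is one-to-one and preserves $\mu$.

Let $\gamma(\tau)$ be a median of $Q\circ\Theta-Q$ with respect to $\mu$ on $V_0$, and put

$$A_\pm=\{u\in V_0:\pm[Q\{\Theta(u)\}-Q(u)-\gamma(\tau)]\ge0\}.$$

Then $\mu(A_\pm)\ge\mu(V_0)/2\ge c$.

Consider the intersections of $A_\pm$ and $\Theta(A_\pm)$ with $\{\partial_{\mathbf e}P>v\}$. They are described by finitely many first-order formulae over the real field, depending only on $m$ and $d$. The parameters of these formulae are the coefficients of $P$ and $Q$, the corners of $V$, and $\tau$, $\gamma(\tau)$ and $v$. By the Tarski–Seidenberg theorem, each formula is equivalent to a Boolean combination of polynomial inequalities in the point and the parameters [Bochnak, Coste and Roy (1998), Section 5.2]. We choose $m_1=m_1(m,d)$ so large that all these sets lie in $\mathscr A$.

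Integrating (5.7) over $0\le v\le CR$ and dividing by $R$ shows that (5.7) holds on $A_\pm$ and $\Theta(A_\pm)$ with $d\mu$ in place of $du$ and $C\delta$ in place of $2\delta$. For $A=A_\pm$ we also have

$$\int_{\Theta(A)}F(t+\tau-P)\,d\mu=\int_AF(t-P)\,d\mu .$$

It follows that, whenever $t,t+\tau\in I$,

$$\Big|\int_A\big[G\{\phi(t+\tau)-Q\circ\Theta\}-G\{\phi(t)-Q\}\big]d\mu\Big|\le C\delta .$$

All arguments of $G$ here lie in $[-r,r]$. Put $\eta=\phi(t+\tau)-\phi(t)-\gamma(\tau)$. If $\eta\ge0$, the integrand is at least $a\eta$ on $A_-$. If $\eta<0$, it is at most $a\eta$ on $A_+$. Hence

$$|\phi(t+\tau)-\phi(t)-\gamma(\tau)|\le C\delta,\qquad t,t+\tau\in I,\quad0\le\tau\le\tau_0 . \tag{5.8}$$

*Step 3: $\phi$ is nearly affine.* Let $\tau\ge0$ and $t\pm\tau\in I$, and put $\nu=\lceil2d\Gamma/w\rceil$, so that $\tau/\nu\le\tau_0$. By (5.8), both $\phi(t+\tau)-\phi(t)$ and $\phi(t)-\phi(t-\tau)$ are within $C\nu\delta$ of $\nu\gamma(\tau/\nu)$. Therefore

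$$|\phi(t+\tau)-2\phi(t)+\phi(t-\tau)|\le C\delta . \tag{5.9}$$

We now use the classical argument for bounded second differences [see Whitney (1957)]. Let $\Lambda$ be the affine function which agrees with $\phi$ at the ends of $I$. Let $t$ maximize $|\phi-\Lambda|$ on $I$, and let $\tau$ be its distance from the nearer end. Then (5.9) gives $2\max_I|\phi-\Lambda|\le\max_I|\phi-\Lambda|+C\delta$, that is,

$$\max_I|\phi-\Lambda|\le C\delta . \tag{5.10}$$

By (5.6), the slope of $\Lambda$ lies between $1/\Gamma$ and $C$.

*Step 4: the level at the origin.* Put $S=\Lambda^{-1}\circ Q\in\mathscr P$. By (5.6) and (5.10),

$$|\phi^{-1}\circ Q-S|\le C_2\delta\quad\text{on }U \tag{5.11}$$

for a constant $C_2$. With $S_\pm=S\pm C_2\delta$, it follows that for $j\in W$,

$$1\{y_j\le S_-(u_j)\}\le1\{\phi(y_j)\le Q(u_j)\}\le1\{y_j\le S_+(u_j)\}.$$

Sum the left inequality over $u_j\in\{S_->P\}\cap U$ and apply (2.5) to each side. Since $F(0)=G(0)=1/2$ and $\|S_\pm-P\|\le CR\le r$, we obtain

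$$\frac aK\sum_{j\in W}\{S_-(u_j)-P(u_j)\}_+\le2\delta .$$

The right inequality, summed over $\{S_+<P\}\cap U$, gives the same bound for $(P-S_+)_+$. Hence $K^{-1}\sum_W|S(u_j)-P(u_j)|\le C\delta$.

As $k\to\infty$, the averages $K^{-1}\sum_W|p(u_j)|$ converge to $2^{-d}\int_U|p|$, uniformly in $x$ and over the unit sphere of $\mathscr P$. Equivalence of norms now gives $\|S-P\|\le C\delta$, so $|S(0)|\le C\delta$. Since $Q(0)=0$, (5.11) gives $|\phi^{-1}(0)|\le C\delta$. Also $\Lambda\{S(0)\}=0$, so $|\Lambda(0)|\le C\delta$, and (5.10) gives $|\phi(0)|\le C\delta$. □

For the next proof we recall a maximal inequality [Pollard (1990), Sections 4 and 7]. If $X_1,\dots,X_\nu$ are independent, not necessarily identically distributed, and $\mathscr B$ is a Vapnik–Chervonenkis class of sets, then

$$\mathbb E\sup_{B\in\mathscr B}\Big|\sum_i\{1(X_i\in B)-\mathbb P(X_i\in B)\}\Big|^4\le C\nu^2, \tag{5.12}$$

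where $C$ depends only on the index of the class. We apply it to sets defined by a bounded number of polynomial inequalities of bounded degree. These form such a class, and the suprema are universally measurable.

PROOF OF PROPOSITION 4. Again take $T(x)=0$. Let $P$ be the Taylor polynomial of degree $m$ of $u\mapsto T(x+hu)$ at zero. By the usual interpolation inequalities, A1 bounds the derivatives of $T$ of orders $1,\dots,m$, and A4 bounds those of $F$ on $[-r,r]$ up to order $\underline s$. Thus

$$|P(u)|\le Ch,\qquad|T(x+hu)-P(u)|\le Ch^\beta\quad\text{on }2U, \tag{5.13}$$

and $P\in\mathscr P_0$. Put

$$Z=\sup_{A\in\mathscr A,\ S\in\mathscr P,\ v\in U}k^{-d}\Big|\sum_{u_j+v\in A\cap U}\big[1\{Y_j\le S(u_j)\}-F\{S(u_j)-T(x_j)\}\big]\Big| .$$

Only observations with $u_j\in2U$ occur, so (5.12) gives $\mathbb EZ^4\le Ck^{-2d}$. By (5.13), $\Delta_2(Y;P,F)\le Z+Ch^\beta$.

To bound $\Delta_1$, fix $|t|\le r/2$ and put $X_j=1(Y_j\le t)-F\{t-T(x_j)\}$. A change of variables gives

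$$\Big|\int_{A\cap U}\sum_j\ell\{k(u-u_j)\}X_j\,du\Big|=\Big|\int\ell(v)\,k^{-d}\!\!\sum_{u_j+v/k\in A\cap U}\!\!X_j\,dv\Big|\le CZ .$$

Replacing $T(x_j)$ by $P(u_j)$ in the remaining term costs at most $Ch^\beta$. The polynomial $v\mapsto P(v/h)$ has bounded coefficients, so $g(v)=F\{t-P(v/h)\}$ satisfies $[g]_s\le C$ on $2hU$. The kernel $\ell$ reproduces the Taylor polynomial of $g$ of degree $\underline s$ at $hu$, and it uses boundedly many nodes, all within $C/n$ of $hu$. Therefore

$$\Big|\sum_j\ell\{k(u-u_j)\}g(hu_j)-g(hu)\Big|\le Cn^{-s},\qquad u\in U .$$

Together these estimates give

$$\Delta(Y;P,F)+K^{-1}\le\delta:=C(Z+h^\beta+n^{-s}+k^{-d}).$$

The triple $(Y,P,F)$ is a candidate in the minimization. Hence the selected $\hat z=\phi(Y)$ satisfies $\Delta(\hat z;\widehat Q,\widehat G)\le\delta$.

Let $\delta_1\le\delta_0$ be a small positive constant, and suppose that $\delta\le\delta_1$. By Proposition 3, $t^*=\phi^{-1}(0)$ satisfies $|t^*|\le C\delta$. By (2.5), the empirical distribution function $\widehat F$ of $\{Y_j:j\in W\}$ is everywhere within $\delta$ of $K^{-1}\sum_WF\{t-P(u_j)\}$. Thus

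$$q/K=\widehat F(t^*)=\tfrac12+O(\delta+h)\in[\tfrac14,\tfrac34],\qquad\widehat F(t^*)-\widehat F(t^*-3\delta/a)\ge\delta>0 .$$

So $\widehat T_k^R(x)$ is the largest observation in the window not exceeding $t^*$, and it lies within $3\delta/a$ of $t^*$. This proves that $|\widehat T_k^R(x)|\le C\delta$ when $\delta\le\delta_1$.

Finally, $\mathbb E\delta^2\le C(h^{2\beta}+n^{-2s}+k^{-d})$ and $\mathbb P(\delta>\delta_1)\le C\,\mathbb EZ^4\le Ck^{-2d}$. By Lemma 10 and the Cauchy–Schwarz inequality, the event $\delta>\delta_1$ contributes at most $Ck^{-d}$ to the MSE. □

PROOF OF THEOREM 5. The upper bounds follow from Propositions 2 and 4 with $k=k^\star$. Proposition 1(i), at $x^{(1)}=1/(4n)$, gives the lower bound $cn^{-2s}$ over $\mathscr F_s^{\rm sym}$.

The other lower bound is classical, and we check that it holds in our class. Take $F=F_0$ and $h=n^{-d/(2\beta+d)}$. Compare $T=0$ with $T_1=\eta h^\beta g(\cdot/h)$, where $g$ is smooth and supported in $U$, with $g(0)=1$. Both images satisfy A1 for a small constant $\eta>0$. Since $(f_0')^2\le2f_0\sup|f_0''|$, the function $f_0^{1/2}$ is Lipschitz, and it has compact support. The squared Hellinger distance between the two data distributions is therefore at most

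$$C\sum_jT_1(x_j)^2\le C\eta^2h^{2\beta}(nh)^d=C\eta^2 .$$

For small $\eta$ their total variation distance is at most $1/2$. Under one of them, any estimator then errs at $x=0$ by at least $\eta h^\beta/2$ with probability at least $1/4$. This gives the lower bound $ch^{2\beta}$. Comparing the two exponents yields (i) and (ii). □

PROOF OF THEOREM 6. The first assertion is Proposition 1(ii). The condition on $d$ gives $(k^\star/n)^{2\beta}+(k^\star)^{-d}=o(n^{-2})$, so the second follows from Proposition 2 and Markov's inequality. □

PROOF OF COROLLARY 7. The closure $\overline{\mathscr E}$ of $\mathscr E$ in the norm $\|\cdot\|_{(s)}$ is a nonempty complete metric space. Its members belong to $\mathscr F_s^{\rm sym}$ and have continuous densities supported in $[-M,M]$. Convergence in this space implies convergence in total variation, so the set $O_n$ of $F\in\overline{\mathscr E}$ satisfying (3.2) is open.

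Fix $F\in\mathscr E$, and let $\psi_n$ be the map of Lemma 9 with $\gamma=3\eta_nL^{-s}$. Then $F\circ\psi_n\in\mathscr E$ for large $n$, and $F\circ\psi_n\to F$. For odd $n$ we have $|\sin(2\pi nx^{(1)})|=1$. By (5.1) and (5.2), one of $F$ and $F\circ\psi_n$ therefore lies in $O_n$ for each large odd $n$. Thus $\bigcup_{n\ge n_0}O_n$ is open and dense for every $n_0$. By Baire's theorem these sets have a common point. □

PROOF OF COROLLARY 8. Define $u_j$, $W$ and $K$ from the jittered points. In the rank smoother, replace (2.4) with

$$\Delta_1=\sup_{A\in\mathscr A,\ t\in\mathbb R}\Big|k^{-d}\sum_{u_j\in A\cap U}1(z_j\le t)-\int_{A\cap U}G(t-Q)\,du\Big| .$$

The criterion is now continuous in $(z,Q,G)$ for the supremum norms. For each ordering, the approximate minimizer can therefore be chosen measurably from a countable dense set.

The proof of Proposition 3 is unchanged. Indeed, (5.7) still holds, and the averages in Step 4 still converge uniformly because each cell of side $1/k$ contains one $u_j$. Lemma 10 also remains valid.

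For $z=Y$, the first term in the new $\Delta_1$ has expectation exactly $\int_{A\cap U}F\{t-T(x+hu)\}\,du$. Apply (5.12) to the independent pairs $(u_j,Y_j)$ to bound $\Delta_1$, and conditionally on the sampling points to bound $\Delta_2$. With $T(x)=0$ and $P$ as in (5.13), this gives $\Delta(Y;P,F)\le Z'+Ch^\beta$, where $\mathbb E(Z')^4\le Ck^{-2d}$. The rest of the proof of Proposition 4 yields ${\rm MSE}\le C(h^{2\beta}+k^{-d})$. Take $k=k^\star$. □
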